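# A Short Proof of the Oracle Property in Doubly Truncated Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression with a doubly truncated response, Zheng, Lin and Yu (2021) selected variables by adding the adaptive LASSO penalty to a Mann-Whitney-type loss. They stated an oracle property for $p_n$ covariates with $p_n\log n/\sqrt n\to0$. We give a short proof under the same growth condition. One mean-square bound on the one-sided derivatives of the loss yields both sparsity and asymptotic normality. The bound follows from a Gaussian comparison and a union bound, without chaining or the theory of U-processes. The theorem is false as printed, so we prove a corrected statement and give counterexamples to the printed one. We also determine exactly when the shrinkage bias can be omitted from the normal limit.

## 1 Introduction

A response is doubly truncated when a subject enters the sample only if the response lies between a lower and an upper limit. Quasar luminosities are a standard example (Efron and Petrosian, 1999). Regression methods that ignore the limits are generally biased.

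One remedy is to compare residuals in pairs. Bhattacharya et al. (1983) and Honoré and Powell (1994) did so for one-sided truncation. Ying et al. (2020) treated double truncation in fixed dimension through a pairwise loss that is neither smooth nor convex. Zheng, Lin and Yu (2021), hereafter ZLY, added the adaptive LASSO penalty of Zou (2006) and let the dimension diverge. Their main result, Theorem 2, is the oracle property of the penalized estimator.

ZLY bound a pseudo-dimension and import a quadratic approximation and a rate theorem for U-processes from the working paper of Wang et al. (2019). They then differentiate the approximation, which leaves a remainder $o_p((p_n/n)^{1/2})$ where normality requires $o_p(n^{-1/2})$. The related results we know need slower growth of $p_n$. Fan et al. (2020) obtained normal limits for bounded U-process criteria under conditions that include $p_n^5/n\to0$. For nonsmooth convex losses, Chen et al. (2026) obtained a remainder of order $(p_n/n)^{3/4}(\log n)^{1/2}$.

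We work instead with the one-sided derivative of the loss in a single direction. Its mean is computed explicitly, and its projection is compared with a linear Gaussian process. The remaining part needs only a union bound, because the derivative is piecewise constant with $n^{O(p_n)}$ pieces. Both halves of the oracle property then follow from the fact that one-sided derivatives are non-negative at a minimizer.

The ingredients are known. The decomposition and the averaging over permutations are due to Hoeffding (1948, 1963). Symmetrizing the degenerate part follows Nolan and Pollard (1987) and Sherman (1994). He and Shao (2000) bounded scores one direction at a time, and Ruppert and Carroll (1980) used one-sided derivatives for $L_1$-type losses. Lemma A.1 is a vector contraction inequality of the kind in Bartlett and Mendelson (2002) and Maurer (2016). The contribution here is to assemble them into a short and complete argument.

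Section 2 sets up the model. Section 3 states the results and their differences from the printed theorem. Section 4 contains the counterexamples, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2 Notation, model, and loss function

Let $\tilde Y=\beta_0^\top\tilde X+\tilde\varepsilon$, where $\tilde X$ has dimension $p=p_n$. The error has distribution function $F$ and density $f$, and is independent of $(\tilde X,\tilde L,\tilde R)$. A subject is observed when $\tilde L<\tilde Y<\tilde R$. As in ZLY, the probability $\alpha$ of this event is bounded away from zero. The observations $Z_i=(Y_i,L_i,R_i,X_i)$, $i=1,\dots,n$, are i.i.d. from the conditional law given this event.

Write $X_{ij}=X_i-X_j$, and let $e_i(\beta)$, $L_i(\beta)$, $R_i(\beta)$ be $Y_i$, $L_i$, $R_i$ minus $\beta^\top X_i$. The loss, with the normalization implicit in ZLY's proofs, is
$$l_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}h(Z_i,Z_j;\beta),$$
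$$h(Z_i,Z_j;\beta)=\big|[\{e_i(\beta)-e_j(\beta)\}\wedge(R_j-Y_j)\wedge(Y_i-L_i)]\vee(L_j-Y_j)\vee(Y_i-R_i)\big|.$$
The kernel is symmetric in $(Z_i,Z_j)$. As a function of $\beta^\top X_{ij}$, it is 1-Lipschitz and piecewise linear with three kinks. Hence the one-sided derivative
$$\partial_vh(\beta)=\lim_{s\downarrow0}\{h(\beta+sv)-h(\beta)\}/s$$
always exists, and $|\partial_vh|\le|v^\top X_{ij}|$. Off the kinks, and so almost surely for each fixed $\beta$, it equals $-v^\top\xi_{ij}(\beta)$, where
$$\xi_{ij}(\beta)=I\{L_j(\beta)<e_i(\beta)<R_j(\beta),\ L_i(\beta)<e_j(\beta)<R_i(\beta)\}\,X_{ij}\,\mathrm{sgn}\{e_i(\beta)-e_j(\beta)\}.$$

Define $\tau(z;\beta)=\mathsf E\{h(z,Z;\beta)-h(z,Z;\beta_0)\}$ and $\bar l(\beta)=\mathsf E\tau(Z;\beta)$. Put
$$A=\nabla^2\bar l(\beta_0),\qquad V=\mathsf E\{\xi_{12}(\beta_0)\xi_{13}(\beta_0)^\top\},\qquad a_n=(p/n)^{1/2}.$$

## 3 Main results

### 3.1 The penalized estimator

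Given an initial estimator $\hat\beta$ and a fixed $\gamma>0$, the objective function on the parameter space $\Theta$ is
$$l_n^{\rm AL}(\beta)=l_n(\beta)+\lambda_n\sum_{j=1}^p\hat w_j|\beta_j|,\qquad \hat w_j=|\hat\beta_j|^{-\gamma}.$$
An infinite weight constrains $\beta_j$ to be zero. ZLY take $\hat\beta$ to be the minimizer of $l_n$, and their proofs use $\gamma=1$.

Suppose the first $p_{n,1}$ coefficients of $\beta_0$ are the nonzero ones, and let $d_n$ be their smallest absolute value. Subscripts $(1)$ and $(2)$ denote the first $p_{n,1}$ coordinates and the rest. The matrices $A_{11}$ and $V_{11}$ are the leading $p_{n,1}\times p_{n,1}$ blocks. The conditions on the tuning parameter are
$$\sqrt n\lambda_n/d_n^\gamma\to0,\qquad a_n/d_n\to0,\tag{1}$$
$$\lambda_n/a_n^{1+\gamma}\to\infty.\tag{2}$$
When $\gamma=1$ and $d_n$ is bounded away from zero, they follow from ZLY's conditions $\sqrt n\lambda_n\to0$ and $n\lambda_n/p\to\infty$.

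### 3.2 Large sample properties

Throughout, we assume $p\log n/\sqrt n\to0$ and conditions D1 to D5 of Appendix A.1. These are versions of ZLY's C1 to C6 that are uniform in $n$. The identification condition D6 is needed only for global minimizers.

**Proposition 1.** *Assume D6. Let $\check\beta\in\Theta$ satisfy $l_n(\check\beta)\le l_n(\beta_0)+a_n\|\check\beta-\beta_0\|$ with probability tending to 1. Then $\|\check\beta-\beta_0\|=O_p(a_n)$. In particular, any minimizer of $l_n$ over $\Theta$ has this rate.*

**Theorem 1.** *Assume (1) and $\|\hat\beta-\beta_0\|=O_p(a_n)$. Then, with probability tending to 1, $l_n^{\rm AL}$ has a local minimizer $\hat\beta^{\rm AL}$ such that $\|\hat\beta^{\rm AL}-\beta_0\|=O_p(a_n)$. Under D6, any global minimizer has this rate.*

The main result uses the vector $b_n=\lambda_n\big(|\beta_{0j}|^{-\gamma}\,\mathrm{sgn}\,\beta_{0j}\big)_{j\le p_{n,1}}$.

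**Theorem 2.** *Assume (1), (2) and $\|\hat\beta-\beta_0\|=O_p(a_n)$. Let $\hat\beta^{\rm AL}$ be any local minimizer of $l_n^{\rm AL}$ with $\|\hat\beta^{\rm AL}-\beta_0\|=O_p(a_n)$. Let $u_n\in\mathbb R^{p_{n,1}}$ be nonrandom unit vectors, and put $\sigma_n^2=4u_n^\top A_{11}^{-1}V_{11}A_{11}^{-1}u_n$. Then:*

*(i) $\mathsf P(\hat\beta^{\rm AL}_{(2)}=0)\to1$.*

*(ii) $\sqrt n\,u_n^\top(\hat\beta^{\rm AL}_{(1)}-\beta_{0(1)}+A_{11}^{-1}b_n)/\sigma_n\to N(0,1)$ in distribution.*

*(iii) $\sqrt n\,u_n^\top(\hat\beta^{\rm AL}_{(1)}-\beta_{0(1)})/\sigma_n\to N(0,1)$ in distribution if and only if $\sqrt n\,u_n^\top A_{11}^{-1}b_n\to0$. This holds whenever $(np_{n,1})^{1/2}\lambda_n/d_n^\gamma\to0$, and in particular when $p_{n,1}$ is bounded.*

If $d_n$ is bounded away from zero, then $\gamma=2$ and $\lambda_n=(np)^{-1/2}/\log n$ satisfy (1), (2) and the condition in (iii). The unbiased limit is therefore attainable over the whole range $p\log n/\sqrt n\to0$.

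### 3.3 Comparison with the printed statement

Parts (i) and (iii) give the conclusions of ZLY's Theorem 2, with misprints in the normalizing constant corrected. The hypotheses differ in five ways, which correspond to the five examples in Section 4.

1. Condition (2) appears in ZLY's Lemma A.2 but is omitted from their theorem.
2. Their proof treats the weights of the nonzero coefficients as bounded in probability. Condition (1) makes the signal strength explicit and allows $d_n\to0$.
3. Their proof discards $b_n$ because $\sqrt n\lambda_n\to0$, which is not enough when $p_{n,1}$ diverges. The centering in (ii) is analogous to that of Fan and Peng (2004).
4. C2 to C5 do not control the model sufficiently as $n$ varies. They are replaced by D2 to D4.
5. Consistency of the global minimizer needs identification. Ying et al. (2020) assume it, but C1 to C6 do not.

## 4 Counterexamples

### 4.1 A Gaussian model

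Let $\tilde X\sim N(0,I_p)$, $\tilde\varepsilon\sim N(0,1)$, $\Theta=[-2,2]^p$, $\beta_0\in[0,1]^p$ and $\gamma=1$. Let the window $J=(\tilde L-\beta_0^\top\tilde X,\tilde R-\beta_0^\top\tilde X)$ be independent of $(\tilde X,\tilde\varepsilon)$. Its endpoints have a fixed, smooth, compactly supported joint density.

This model satisfies both C1 to C6 and D1 to D6. Indeed, with $t=(\beta-\beta_0)^\top X_{12}$,
$$\mathsf E\{\xi_{12}(\beta)\mid Z_1,X_2\}=\frac{X_{12}}{\alpha}\int_{J_1}\mathrm{sgn}(\varepsilon_1-y)f(y-t)\,\mathsf P_J(\varepsilon_1-t\in J,\ y-t\in J)\,dy,\tag{3}$$
where $\varepsilon_1$ and $J_1$ are the error and window of $Z_1$. The integral has a bounded continuous derivative in $t$, which gives C4 and C5. Condition D4 follows from criterion (b) in Appendix A.1.

By (3) and (A.2) below, $V$ and $A$ are fixed positive multiples of $I_p$. For $A$, positivity follows from the strict concavity of $f\circ F^{-1}$. Finally, the function $\Psi(t)$ in the proof of Lemma A.2 satisfies $t\Psi(t)\ge0$, since $f$ has a monotone likelihood ratio. So $\bar l$ is a nondecreasing function of $\|\beta-\beta_0\|$ that does not depend on $n$ and has positive curvature at zero. This gives D6.

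### 4.2 Failures of the printed statements

*Example 1.* The printed theorem allows $\lambda_n=0$. The proof of (ii), applied to all $p$ coordinates, then gives each coordinate a nondegenerate normal limit. So sparsity fails.

*Example 2.* Take $p=2$, $\beta_0=(1/n,0)^\top$ and $\lambda_n=n^{-3/4}$. Since $|\hat\beta_1|=O_p(a_n)$, the proof of (i) also applies to the first coordinate. Its estimate is zero with probability tending to 1, and normality fails.

*Example 3.* Take $p=\lfloor n^{1/4}\rfloor$, $p_{n,1}=\lfloor p/2\rfloor$, all nonzero coefficients equal to 1, and $\lambda_n=n^{-9/16}$. Then $\sqrt n\lambda_n\to0$ and $n\lambda_n/p\to\infty$. For $u_n=p_{n,1}^{-1/2}(1,\dots,1)^\top$, the shift $\sqrt n\,u_n^\top A_{11}^{-1}b_n$ has order $n^{1/16}$. By (ii), the uncentered statistic tends to $-\infty$ in probability.

*Example 4.* Take $p=2$, $\beta_0=(1,0)^\top$ and $\lambda_n=n^{-3/4}$. Replace the first covariate by one equal to $\pm n$ with probability $1/(2n^2)$ each, and zero otherwise. Then C1 to C6 hold with the same $A$ and $V$. With probability tending to 1 this covariate vanishes throughout the sample, and the penalty sets its coefficient to zero at every local minimizer.

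*Example 5.* Leaving the Gaussian model, let $p=1$, $\tilde X\sim\mathrm{Bernoulli}(1/2)$ and $f(x)=\tfrac15\sin^2(\pi x)I\{|x|\le5\}$. Let $(\tilde L,\tilde R)$ be independent of $\tilde X$, with a smooth density supported close to the point $(0,3)$. The calculations in (3) and (A.2) give C1 to C6 for both $\beta_0=0$ and $\beta_0=1$. Here $A>0$ because $f$ nearly vanishes at the ends of the windows. By periodicity, the two values give the same law of the data, so no estimator is consistent at both.

## 5 Concluding remarks

The oracle property rests on one scalar estimate, Lemma A.3. Its proof also explains the growth condition: a union bound over $n^{O(p)}$ pieces costs $p\log n/n$, and this must be $o(n^{-1/2})$.

We do not claim that D3 and D4 are the weakest possible conditions. Example 4 shows that some uniformity in $n$ is necessary, but we have not settled whether D4 can be dropped once D3 is assumed. ZLY's separate results on tuning by BIC and on random weighting are not considered here.

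## A Appendix

### A.1 More details on the conditions

Below, $v$ ranges over unit vectors, $\|\cdot\|_F$ is the Frobenius norm, and $\tilde X_{12}$ is the difference of two independent copies of $\tilde X$. Constants $c,C>0$ depend on neither $n$ nor $v$.

*D1.* The density $f$ is continuously differentiable, and $f$ and $f'$ are bounded.

*D2.* $\Theta$ is compact and contains an open ball $\mathcal N$ centered at $\beta_0$, whose radius $\rho_n$ satisfies $\rho_n/a_n\to\infty$.

*D3.* $\sup_v\mathsf E(v^\top\tilde X_{12})^2=O(1)$, and
$$\omega_n:=\sup_v\mathsf E\{(v^\top\tilde X_{12})^2(1\wedge a_n|v^\top\tilde X_{12}|)\}=o(p^{-1/2}).$$

*D4.* Each $\tau(z;\cdot)$ is differentiable on $\mathcal N$. There are matrices $H_v(z)$ with $\sup_v\mathsf E\|H_v(Z)\|_F^2=o(n/p)$ such that
$$|v^\top\nabla\tau(z;\beta)-v^\top\nabla\tau(z;\beta')|\le\|H_v(z)(\beta-\beta')\|,\qquad\beta,\beta'\in\mathcal N.$$

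*D5.* The eigenvalues of $A$ and $V$ lie in $[c,C]$.

*D6.* $\Theta$ has diameter $O(\sqrt p)$, and $\bar l(\beta)\ge c(\|\beta-\beta_0\|^2\wedge1)$ on $\Theta$.

D1 and D5 are ZLY's C1 and C6. D2 quantifies their C2, which says that $\beta_0$ is interior to a compact $\Theta$. For a fixed law, D6 reduces to the assumption of Ying et al. (2020) that $\beta_0$ is the unique minimizer of $\bar l$.

D3 is a Lindeberg-type form of C3, which asks for bounded second moments. For a fixed law it follows from C3 by dominated convergence. In general it holds if $\sup_v\mathsf E|v^\top\tilde X|^3=O(1)$.

D4 replaces C4 and C5. Those ask that $\nabla^2\tau(z;\cdot)$ exist near $\beta_0$, be continuous at $\beta_0$, and have a square integrable largest eigenvalue there. Either of the following implies D4.

(a) The uniform bound $\mathsf E\sup_{\mathcal N}\|\nabla^2\tau(Z;\beta)\|^2=O(1)$ in operator norm. Take $H_v(z)=\sup_{\mathcal N}\|\nabla^2\tau(z;\beta)\|\,I_p$, and note that $p=o(n/p)$.

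(b) $\tilde L$ and $\tilde R$ have uniformly bounded conditional densities given $\tilde X$, and $\sup_v\mathsf E(v^\top\tilde X)^4=O(1)$. To see this, fix $Z_1=z$ with covariate $x$, and put $\delta=\beta-\beta'$. The score $\xi_{12}$ changes only when one of its five comparisons changes. Each compares a quantity with bounded density given $\tilde X_2$ to a threshold that moves by $\delta^\top(x-\tilde X_2)$. So $\tau(z;\cdot)$ is differentiable, and the increment in D4 is at most
$$C\,\mathsf E|v^\top(x-\tilde X)\,\delta^\top(x-\tilde X)|\le C(1+|v^\top x|)\{(x^\top\delta)^2+\|\delta\|^2\}^{1/2}.$$
This has the required form, with $\mathsf E\|H_v\|_F^2=O(p)$.

### A.2 Proofs of the large sample properties

Let $g_i,g_j'$ be independent standard normal variables, independent of everything else. For i.i.d. $W_i$ we use the symmetrization inequality
$$\mathsf E\sup_\delta\Big|\sum_i\{\phi_\delta(W_i)-\mathsf E\phi_\delta(W_i)\}\Big|^2\le2\pi\,\mathsf E\sup_\delta\Big|\sum_ig_i\phi_\delta(W_i)\Big|^2.\tag{A.1}$$
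It follows from Jensen's inequality: replace the expectations by independent copies, insert the signs of the $g_i$, split the sum in two, and use $\mathrm{sgn}\,g_i=(\pi/2)^{1/2}\mathsf E(g_i\mid\mathrm{sgn}\,g_i)$.

Besides Lindeberg's theorem, the only result we quote is Fernique's comparison (Ledoux and Talagrand, 1991, Theorem 3.15). If $S$ and $T$ are centered Gaussian processes with continuous paths on a Euclidean ball, and $\mathsf E(S_\delta-S_{\delta'})^2\le\mathsf E(T_\delta-T_{\delta'})^2$ for all $\delta,\delta'$, then
$$\mathsf E\sup_{\delta,\delta'}|S_\delta-S_{\delta'}|^2\le\mathsf E\sup_{\delta,\delta'}|T_\delta-T_{\delta'}|^2.$$

**Lemma A.1.** *Suppose $\phi_0=0$ and $|\phi_\delta(w)-\phi_{\delta'}(w)|\le\|H(w)(\delta-\delta')\|$ for $\|\delta\|,\|\delta'\|\le r$. Then*
$$\mathsf E\sup_{\|\delta\|\le r}\Big|\frac1m\sum_{i=1}^m\phi_\delta(W_i)-\mathsf E\phi_\delta(W_1)\Big|^2\le\frac{8\pi r^2}m\,\mathsf E\|H(W_1)\|_F^2.$$

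*Proof.* Given the $W_i$, compare $S_\delta=\sum_ig_i\phi_\delta(W_i)$ with the linear process $T_\delta=\sum_iG_i^\top H(W_i)\delta$, where the $G_i$ are independent standard normal vectors. Since $S_0=0$,
$$\mathsf E\sup_\delta S_\delta^2\le4r^2\,\mathsf E\Big\|\sum_iH(W_i)^\top G_i\Big\|^2=4r^2m\,\mathsf E\|H(W_1)\|_F^2.$$
Now apply (A.1). ∎

The observed law has density at most $1/\alpha$ with respect to the untruncated law. Hence the bounds in D3 also hold, up to a constant, for $X_{12}$.

*Proof of Proposition 1.* We use the usual peeling argument (van der Vaart and Wellner, 1996, Section 3.2). Let
$$\Gamma(r)=\sup_{\|\delta\|\le r}|l_n(\beta_0+\delta)-l_n(\beta_0)-\bar l(\beta_0+\delta)|.$$
The loss $l_n$ is the average, over permutations of the sample, of means over $\lfloor n/2\rfloor$ disjoint pairs. Jensen's inequality and Lemma A.1 with $H=X_{12}^\top$ give $\mathsf E\Gamma(r)\le Ca_nr$.

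If the assumed inequality holds and $r<\|\check\beta-\beta_0\|\le2r$, then D6 gives $c(r^2\wedge1)\le\Gamma(2r)+2a_nr$. By Markov's inequality, this has probability at most $C(a_n/r+a_nr)$. Sum over the values $r=2^kMa_n$, $k\ge0$, that do not exceed the diameter of $\Theta$. The result is
$$\mathsf P(\|\check\beta-\beta_0\|>Ma_n)\le C/M+Ca_n\sqrt p+o(1),$$
and $a_n\sqrt p=p/\sqrt n\to0$. ∎

Theorem 1 requires the mean of the derivative, which we compute next.

**Lemma A.2.** *For all $\delta$ and all unit $v$,*
$$|\mathsf E\,\partial_vh(Z_1,Z_2;\beta_0+\delta)-v^\top A\delta|\le C\omega_n\|\delta\|(1\vee\|\delta\|/a_n).$$

*Proof.* Take two untruncated subjects and condition on their covariates and limits. Put $J_i=(\tilde L_i-\beta_0^\top\tilde X_i,\tilde R_i-\beta_0^\top\tilde X_i)$ and $t=\delta^\top\tilde X_{12}$. Both subjects are observed, and the indicator in $\xi_{12}(\beta_0+\delta)$ equals 1, exactly when $\tilde\varepsilon_1$ and $\tilde\varepsilon_2+t$ both lie in $J(t)=J_1\cap(J_2+t)$. So the expectation in the lemma is $\alpha^{-2}\mathsf E\{v^\top\tilde X_{12}\Psi(t)\}$, where, writing $J(t)=(y_-,y_+)$,
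$$\Psi(t)=\iint_{J(t)^2}\mathrm{sgn}(y-x)f(x)f(y-t)\,dx\,dy=\int_{J(t)}\{2F(y)-F(y_-)-F(y_+)\}f(y-t)\,dy.$$
The last integral vanishes if $f(y-t)$ is replaced by $f(y)$. Subtract that version and integrate by parts with $Q(y)=F(y)-F(y-t)$. This gives
$$\Psi(t)=\int_{J(t)}\{2Q(y)-Q(y_-)-Q(y_+)\}f(y)\,dy.$$

By D1, $|Q|\le C|t|$ and $|Q-tf|\le Ct^2$. Also by D1, the function
$$\kappa(y_-,y_+)=\int_{y_-}^{y_+}\{2f(y)-f(y_-)-f(y_+)\}f(y)\,dy,$$
set to zero for $y_-\ge y_+$, is bounded and Lipschitz. The endpoints of $J(t)$ are within $|t|$ of those of $J(0)$. Therefore
$$|\Psi(t)-t\kappa(J(0))|\le C|t|(1\wedge|t|).$$
By dominated convergence, the expectation in the lemma is $v^\top\nabla\bar l(\beta_0+\delta)$, and letting $\delta\to0$ shows that
$$A=\alpha^{-2}\,\mathsf E\{\kappa(J(0))\tilde X_{12}\tilde X_{12}^\top\}.\tag{A.2}$$

Finally, for $\delta\neq0$ put $s=|v^\top\tilde X_{12}|$ and $s'=|t|/\|\delta\|$. The error in the lemma is at most
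$$C\|\delta\|(1\vee\|\delta\|/a_n)\,\mathsf E\{ss'(1\wedge a_ns')\}.$$
Since $ss'(1\wedge a_ns')\le s^2(1\wedge a_ns)+s'^2(1\wedge a_ns')$, the last expectation is at most $2\omega_n$. ∎

*Proof of Theorem 1.* By (1), with probability tending to 1, $|\hat\beta_j|\ge d_n/2$ for all $j\le p_{n,1}$. On this event and for large $n$, the inequality $l_n^{\rm AL}(\beta)\le l_n^{\rm AL}(\beta_0)$ implies
$$l_n(\beta)-l_n(\beta_0)\le\lambda_n(2/d_n)^\gamma\sqrt p\,\|\beta-\beta_0\|\le a_n\|\beta-\beta_0\|.$$
Under D6, Proposition 1 therefore applies to any global minimizer.

Without D6, choose $M_n\to\infty$ so slowly that $M_n\omega_n\to0$ and $M_na_n<\rho_n\wedge1$. Integrating Lemma A.2 along rays gives
$$\bar l(\beta_0+\delta)\ge\tfrac12(c-CM_n\omega_n)\|\delta\|^2\qquad\text{for }\|\delta\|\le M_na_n.$$
Thus D6 holds with this ball in place of $\Theta$. A minimizer of $l_n^{\rm AL}$ over the ball has rate $a_n$. It is therefore interior, and so a local minimizer, with probability tending to 1. ∎

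The key to Theorem 2 is the next lemma. Let $\hat U_n=2n^{-1}\sum_i\nabla\tau(Z_i;\beta_0)$. The vector $\nabla\tau(Z_1;\beta_0)=-\mathsf E\{\xi_{12}(\beta_0)\mid Z_1\}$ has mean zero by Lemma A.2, and its covariance is $V$. For fixed $M$, define
$$\Delta(v)=\sup_{\|\delta\|\le Ma_n}|\partial_vl_n(\beta_0+\delta)-v^\top(\hat U_n+A\delta)|.$$

**Lemma A.3.** $\sup_{\|v\|=1}\mathsf E\Delta(v)^2=o(1/n)$.

*Proof.* Let $k_\delta(z,z')=\partial_vh(z,z';\beta_0+\delta)$. By dominated convergence, D2 and D4,
$$q_\delta(z):=\mathsf Ek_\delta(z,Z)=v^\top\nabla\tau(z;\beta_0+\delta).$$
Put $\mu_\delta=\mathsf Eq_\delta(Z)$ and $k^\circ_\delta(z,z')=k_\delta(z,z')-q_\delta(z)-q_\delta(z')+\mu_\delta$. The expression inside the absolute value in $\Delta(v)$ equals
$$(\mu_\delta-v^\top A\delta)+\frac2n\sum_i\{q_\delta(Z_i)-q_0(Z_i)-\mu_\delta\}+\frac1{n(n-1)}\sum_{i\ne j}k^\circ_\delta(Z_i,Z_j).$$
By Lemma A.2, the first term is uniformly $O(\omega_na_n)=o(n^{-1/2})$. By Lemma A.1 and D4, the supremum of the second has mean square $a_n^2n^{-1}o(n/p)=o(1/n)$.

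For the third term, let $m=\lfloor n/2\rfloor$. The term is the average, over permutations of the sample, of $m^{-2}\sum_{i,j\le m}k^\circ_\delta(Z_i,Z_{m+j})$. Apply Jensen's inequality, and then apply (A.1) to each of the two blocks of $m$ observations in turn, conditionally on all other variables. The supremum of the third term thus has mean square at most
$$\frac{4\pi^2}{m^4}\,\mathsf E\sup_\delta|g^\top K_\delta\,g'|^2,\qquad K_\delta=\big(k_\delta(Z_i,Z_{m+j})\big)_{i,j\le m}.\tag{A.3}$$

Now fix the data. The matrix $K_\delta$ is determined by the signs, in $\{-,0,+\}$, of $3m^2$ affine functions of $\delta$, one for each kink. Let $N(k,p)$ be the largest number of sign patterns of $k$ affine functions on $\mathbb R^p$. A new function splits a cell into at most three, and only if the cell meets its zero hyperplane. So
$$N(k,p)\le N(k-1,p)+2N(k-1,p-1),$$
and $N(k,p)\le(2k+1)^p$ by induction. Hence $K_\delta$ takes at most $N=(6m^2+1)^p$ values.

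Each such value $K$ satisfies $\|K\|_F^2\le B^2:=\sum_{i,j\le m}(v^\top X_{i,m+j})^2$, and we may assume $B>0$. If $s_1,\dots,s_m$ are its singular values, then
$$\mathsf E_g\exp\Big(\pm\frac{g^\top Kg'}{2B}\Big)=\prod_k\Big(1-\frac{s_k^2}{4B^2}\Big)^{-1/2}\le(3/4)^{-1/2}<2.$$
The union bound gives, for $x>0$,
$$\mathsf P_g\Big\{\sup_\delta|g^\top K_\delta g'|>2B(\log 4N+x)\Big\}\le e^{-x}.$$
The conditional mean square is therefore at most $CB^2(p\log n)^2$. Since $\mathsf EB^2\le Cm^2$, the bound (A.3) is at most $C(p\log n/n)^2=o(1/n)$. ∎

*Proof of Theorem 2.* Let $\hat\delta=\hat\beta^{\rm AL}-\beta_0$. Since $\|\hat\delta\|=O_p(a_n)$, it suffices to prove (i) and the expansion (A.4) below on the event $\|\hat\delta\|\le Ma_n$, for each fixed $M$. On this event, for large $n$, $\hat\beta^{\rm AL}$ is interior to $\Theta$. All one-sided derivatives of $l_n^{\rm AL}$ at it are then non-negative.

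(i) Let $\Delta^*$ be the maximum of $\Delta(v)$ over the $2p$ signed coordinate vectors. Lemma A.3 gives $\mathsf E\Delta^{*2}=o(a_n^2)$. Also $\mathsf E\|\hat U_n\|^2=4\,\mathrm{tr}(V)/n=O(a_n^2)$.

Suppose $\hat\beta^{\rm AL}_j\ne0$ for some $j>p_{n,1}$, and let $v$ be the signed coordinate vector that moves this coefficient toward zero. Then $0\le\partial_vl_n(\hat\beta^{\rm AL})-\lambda_n\hat w_j$, so
$$\lambda_n\|\hat\beta-\beta_0\|^{-\gamma}\le\lambda_n\hat w_j\le\|\hat U_n\|+\|A\|Ma_n+\Delta^*.$$
The two outer expressions do not depend on $j$. After division by $a_n$, the right one is $O_p(1)$, while the left one tends to infinity in probability by (2). So the probability that such a $j$ exists tends to zero.

(ii) By (i) and (1), with probability tending to 1 we have $\hat\delta_{(2)}=0$, and the coordinates of $\hat\beta^{\rm AL}_{(1)}$ and $\hat\beta_{(1)}$ are within $d_n/2$ of their true values. The gradient of the penalty in the first $p_{n,1}$ coordinates is then $\hat b=\lambda_n(\hat w_j\,\mathrm{sgn}\,\beta_{0j})_{j\le p_{n,1}}$. The mean value theorem and (1) give
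$$\|\hat b-b_n\|\le\gamma\lambda_n(2/d_n)^{\gamma+1}\|\hat\beta-\beta_0\|=o_p(n^{-1/2}).$$

Take $v_{(1)}=A_{11}^{-1}u_n$ and $v_{(2)}=0$. Then $v^\top A\hat\delta=u_n^\top\hat\delta_{(1)}$. By D5, $\|v\|$ and $\sigma_n$ are bounded away from zero and infinity. For both choices of sign,
$$0\le\partial_{\pm v}l_n^{\rm AL}(\hat\beta^{\rm AL})\le\pm\big(v^\top\hat U_n+u_n^\top\hat\delta_{(1)}+v_{(1)}^\top\hat b\big)+\Delta(\pm v).$$
As $\Delta$ is positively homogeneous, Lemma A.3 yields
$$\sqrt n\,u_n^\top(\hat\delta_{(1)}+A_{11}^{-1}b_n)=-\frac2{\sqrt n}\sum_i\eta_i+o_p(1),\qquad\eta_i=v^\top\nabla\tau(Z_i;\beta_0).\tag{A.4}$$

The $\eta_i$ are i.i.d. with mean zero and variance $\sigma_n^2/4$, and $|\eta_1|\le\mathsf E(|v^\top X_{12}|\mid Z_1)$. For $0<\epsilon<1$, Jensen's inequality and $a_n\sqrt n\ge1$ give
$$\mathsf E\big[\eta_1^2I\{|\eta_1|>2\epsilon\sqrt n\}\big]\le4\,\mathsf E(|\eta_1|-\epsilon\sqrt n)_+^2\le4\,\mathsf E(|v^\top X_{12}|-\epsilon\sqrt n)_+^2\le C\omega_n/\epsilon\to0.$$
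Lindeberg's theorem now proves (ii).

(iii) The statistics in (ii) and (iii) differ by the nonrandom quantity $\sqrt n\,u_n^\top A_{11}^{-1}b_n/\sigma_n$. They have the same limit exactly when it tends to zero. The last assertion follows from $\|b_n\|\le p_{n,1}^{1/2}\lambda_n/d_n^\gamma$ and (1). ∎

## References

1. Bartlett, P. L., and Mendelson, S. (2002), Rademacher and Gaussian complexities: risk bounds and structural results, *Journal of Machine Learning Research*, 3, 463-482.
2. Bhattacharya, P. K., Chernoff, H., and Yang, S. S. (1983), Nonparametric estimation of the slope of a truncated regression, *The Annals of Statistics*, 11, 505-514.
3. Chen, X., Fu, O., Tu, J., and Zhang, Y. (2026), Subgradient methods for nonsmooth sample average approximation, arXiv:2611.02534.
4. Efron, B., and Petrosian, V. (1999), Nonparametric methods for doubly truncated data, *Journal of the American Statistical Association*, 94, 824-834.
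5. Fan, J., and Peng, H. (2004), Nonconcave penalized likelihood with a diverging number of parameters, *The Annals of Statistics*, 32, 928-961.
6. Fan, Y., Han, F., Li, W., and Zhou, X.-H. (2020), On rank estimators in increasing dimensions, *Journal of Econometrics*, 214, 379-412.
7. He, X., and Shao, Q.-M. (2000), On parameters of increasing dimensions, *Journal of Multivariate Analysis*, 73, 120-135.
8. Hoeffding, W. (1948), A class of statistics with asymptotically normal distribution, *The Annals of Mathematical Statistics*, 19, 293-325.
9. Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, 13-30.
10. Honoré, B. E., and Powell, J. L. (1994), Pairwise difference estimators of censored and truncated regression models, *Journal of Econometrics*, 64, 241-278.
11. Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer, Berlin.
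12. Maurer, A. (2016), A vector-contraction inequality for Rademacher complexities, in *Algorithmic Learning Theory*, Springer, 3-17.
13. Nolan, D., and Pollard, D. (1987), U-processes: rates of convergence, *The Annals of Statistics*, 15, 780-799.
14. Ruppert, D., and Carroll, R. J. (1980), Trimmed least squares estimation in the linear model, *Journal of the American Statistical Association*, 75, 828-838.
15. Sherman, R. P. (1994), Maximal inequalities for degenerate U-processes with applications to optimization estimators, *The Annals of Statistics*, 22, 439-459.
16. van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.
17. Wang, Z., Lin, Y., Liu, W., and Shao, Q. (2019), U-processes with increasing dimensional parameters, working paper, as cited by Zheng, Lin and Yu (2021).
18. Ying, Z., Yu, W., Zhao, Z., and Zheng, M. (2020), Regression analysis of doubly truncated data, *Journal of the American Statistical Association*, 115, 810-821.
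19. Zheng, M., Lin, C., and Yu, W. (2021), Variable selection in doubly truncated regression, arXiv:2110.10393.
20. Zou, H. (2006), The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, 101, 1418-1429.
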